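# DETERMINISTIC SUPPORT BOUNDS FOR DIAGONALLY DOMINANT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support $\sigma(A,B)$ is the smallest $\tau$ for which $\tau B-A$ is positive semidefinite. We show that it can be computed to within a constant factor quickly and without randomization. Let $A$ and $B$ be symmetric diagonally dominant matrices of order $n$ with $m\ge n$ nonzeros, and suppose that the weights of $B$ differ by at most a factor $n^c$. For every fixed $\delta>0$, a deterministic algorithm estimates $\sigma(A,B)$ to within a factor depending only on $\delta$ and $c$, using $O(mn^\delta)$ real arithmetic operations. To our knowledge, no deterministic constant-factor algorithm was known to run in subquadratic time on sparse inputs, even for the spectral gap of a graph. The algorithm builds, from $B$ alone, a list of low-dimensional test spaces that serves every diagonally dominant $A$. The proof also yields deterministic $(1+o(1))$-accurate spectral sparsifiers with $O(n^{1+\delta})$ edges, at the same cost and under the same restriction on the weights.

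## 1. Introduction.

This paper presents an algorithm that proves condition-number bounds for preconditioners. The condition number of a matrix $A$ preconditioned by $B$ is $\sigma(A,B)\sigma(B,A)$. Bern, Gilbert, Hendrickson, Nguyen, and Toledo [2], building on work of Vaidya and of Gremban and Miller, bound these two numbers by splitting the matrices into edges, paths, and stars. Their bounds are rigorous, but each family of preconditioners needs its own splitting. Path arguments can also be far from sharp: the best of them may lose a factor of order $\log^2n$ [8].

Numerical estimation has the opposite weakness. The power method, combined with a fast solver, estimates $\sigma(A,B)$ in nearly linear time from a random starting vector [9, 17]. What it proves, however, is a lower bound. The matching upper bound is only likely, since the starting vector may have missed the extreme eigenvector. Starting from all $n$ coordinate vectors removes the doubt, at a cost of about $mn$ operations.

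Our main goal is an upper bound that is always valid, is within a constant factor of the truth, and costs little more than reading the matrices. We reach it for diagonally dominant matrices with polynomially bounded weights, with no assumption on their graphs.

The method splits vectors instead of matrices. We construct cutoff functions with small supports, and we show that outside a subspace of low dimension, cutting a vector into pieces increases its $B$-energy by at most a constant factor. Cutting never reduces the $A$-energy by more than half. It therefore suffices to examine the subspace and to recurse on the pieces.

The paper falls into three parts. In §2 and §3 we collect basic tools and compute sparse approximations of long random walks. In §4 we show how to find either many small clusters in such a walk or a low-rank description of it. In §5 and §6 we turn this alternative into support bounds. Open questions appear in §7.

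### 1.1. A Summary of the Results.

Fix $\delta>0$ and $c>0$. In this subsection all matrices are symmetric and diagonally dominant, the weights of $B$ differ by at most a factor $n^c$, and constants depend on $\delta$ and $c$.

Theorem 6.1 takes a nonsingular $B$ and builds subspaces of dimension $O(n^\delta)$ whose supports cover each vertex $O(n^\delta)$ times. For *every* $A$, one of these subspaces contains a vector whose Rayleigh quotient is within a constant factor of $\sigma(A,B)$. The construction is deterministic and takes $O(mn^\delta)$ operations.

Theorem 6.2 uses the subspaces to estimate $\sigma(A,B)$ within a constant factor at the same cost. When both matrices have polynomially bounded weights, this estimates the condition number of the preconditioned system. It also estimates the spectral gap of any connected graph with polynomially bounded weights.

The closest earlier deterministic result that we know is that of Chuzhoy et al. [5]. They approximate conductance within polylogarithmic factors in time $m^{1+\delta}$, and passing from conductance to the spectral gap loses more. They also construct spectral sparsifiers in almost linear time, with approximation factor $n^{o(1)}$. Li and Vaughn [11] obtain accurate deterministic sparsifiers in almost linear time for dense graphs. Our Theorem 3.2 gives relative error $n^{-\Omega(1)}$ with $O(n^{1+\delta})$ edges in $O(mn^\delta)$ operations at every density, for polynomially bounded weights.

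The main weakness of our results is the approximation factor, which grows extremely fast as $\delta$ decreases. We do not propose the algorithm for practical use, and we do not analyze rounding errors.

Several ingredients come from earlier work. The alternative between small clusters and few large eigenvalues is due to Arora, Barak, and Steurer [1]. Our contribution there is a fast deterministic version that finds many clusters at once. The Cutoff Lemma is a discrete IMS formula [16], and low-dimensional spectral corrections are familiar from domain decomposition [18]. Sparsification through expander decomposition and truncated walks come from Spielman and Teng [17]. Sparsified squaring comes from [14, 4], and the merging of low-rank summaries resembles Liberty's [12]. Bilu and Linial [3] choose edge signs by conditional expectations over closed walks. Certifying spectral bounds by short walks and by grouped Cauchy–Schwarz inequalities appears in refutation algorithms [13, 7].

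## 2. Basic Tools.

We write $B[f]=f^TBf$. For a nonnegative vector $\pi$ we write $\pi[f]=\sum_x\pi_xf_x^2$ and $|\pi|=\sum_x\pi_x$. Products of vectors are entrywise.

A symmetric matrix $B$ is *diagonally dominant* (SDD) if $r_x=B_{xx}-\sum_{y\ne x}|B_{xy}|\ge0$ for all $x$. In that case
$$B[f]=\sum_{x<y}|B_{xy}|(f_x\pm f_y)^2+\sum_xr_xf_x^2,\tag{2.1}$$
where the sign is that of $B_{xy}$. The nonzero coefficients in (2.1) are the *weights* of $B$. As in [2], an *M-matrix* is an SDD matrix with nonpositive off-diagonals. It is a *Laplacian* if also $r=0$.

*Gremban's cover* [6] of $B$ is an M-matrix $\tilde B$ with two vertices $x,x'$ for each $x$, both with row sum $r_x$. A negative entry gives edges $xy$ and $x'y'$, and a positive entry gives $xy'$ and $x'y$, all of weight $|B_{xy}|$. Thus $\tilde B[(f,-f)]=2B[f]$.

We count arithmetic operations, comparisons, and square roots of real numbers. All algorithms are deterministic. Throughout, $n$ is the order of the input, even when we discuss auxiliary matrices. The parameters $0<\delta<1$ and $c$ are fixed, and $n$ is sufficiently large. Implied constants may depend on fixed parameters, except that the constant in $n^{O(\delta)}$ is absolute.

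### 2.1. Known Algorithms.

We use three published results and one elementary fact.

**(F1)** [5] The vertices of an unweighted graph with $e$ edges can be partitioned in $e^{1+o(1)}$ operations so that at most $e/2$ edges join different parts and each part induces a graph of conductance $e^{-o(1)}$. By Cheeger's inequality, the Laplacian $L$ and the degrees $d_u$ of each part satisfy $L[f]\ge e^{-o(1)}\min_a\sum_ud_u(f_u-a)^2$.

**(F2)** [5, 6] A nonsingular SDD system with $z\le n^{O(1)}$ nonzeros and weights between $n^{-O(1)}$ and $n^{O(1)}$ can be solved in $zn^{o(1)}$ operations. The relative error in the energy norm can be made $n^{-q}$ for any fixed $q$.

**(F3)** [10, Appendix J] The complete graph on $k$ vertices with weights $a_ia_j$ can be replaced, in $O(k\epsilon^{-4})$ operations, by a graph with $O(k\epsilon^{-4})$ edges whose Laplacian approximates the original within factors $1\pm\epsilon$.

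**(F4)** For a positive semidefinite matrix of order $k$, a vector whose Rayleigh quotient is at least half the largest eigenvalue can be found in $k^{O(1)}$ operations. By log-convexity of moments, the longest column of its $\lceil\log_22k\rceil$-th power is such a vector. For a matrix $EE^T$, apply this to $E^TE$ and multiply the result by $E$.

### 2.2. The Cutoff Lemma: Splitting a Vector.

A *partition of unity* is a family $w$ of nonnegative vectors $w_a$ with $\sum_aw_a^2=\mathbf 1$. Its *cost* with respect to $B$ is the vector
$$\pi_w(x)=\tfrac12\sum_{y}|B_{xy}|\sum_a\big(w_a(x)-w_a(y)\big)^2 .$$

LEMMA 2.1 (Cutoff Lemma). *For every SDD matrix $B$, partition of unity $w$, and vector $f$,*
$$\tfrac12B[f]\le\sum_aB[w_af]\le B[f]+\pi_w[f].$$

*Proof.* The last sum in (2.1) is unchanged by cutting. For an edge $xy$, let $\omega=\sum_aw_a(x)w_a(y)\in[0,1]$. Then
$$\sum_a\big(w_a(x)f_x\pm w_a(y)f_y\big)^2=\omega(f_x\pm f_y)^2+(1-\omega)(f_x^2+f_y^2).$$
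The lower bound follows from $f_x^2+f_y^2\ge\frac12(f_x\pm f_y)^2$. The upper bound follows from $1-\omega=\frac12\sum_a(w_a(x)-w_a(y))^2$. □

## 3. Sparse Approximations without Sampling.

Set
$$r=\lceil4/\delta\rceil,\qquad \alpha=\frac1{2r4^r},\qquad\gamma=\frac\alpha4,\qquad K=\lceil n^\gamma\rceil .$$

### 3.1. The Signing Lemma: Bounding a Matrix by a Few Closed Walks.

LEMMA 3.1 (Signing Lemma). *Consider a graph with $v\le n^2$ vertices and $e\ge vn^{3/r}$ edges. In $O(en^{1/r}\log n)$ operations we can sign its edges and find a nonnegative diagonal matrix $\Lambda$ such that the signed adjacency matrix $W$ satisfies*
$$|W[f]|\le\Lambda[f]\ \text{ for all }f,\qquad \operatorname{tr}\Lambda=O(en^{-2\alpha}).$$

*Proof.* Treat the signs as variables whose squares equal 1. A *term* is a matrix with one nonzero entry, which is a monomial in these variables. Thus $W_0=W$ is a sum of $2e$ terms. Label the vertices by distinct $r$-digit strings in base $b=\lceil n^{2/r}\rceil$. Define
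$$h=\lfloor n^{1/(r2^r)}/4\rfloor,\quad \mu_0=2,\quad N_0=2e,\quad g_j=h\mu_j,\quad \mu_{j+1}=2g_j\mu_j,\quad N_{j+1}=g_jN_j .$$
Since $2h\mu_j=(4h)^{2^j}$, we have $g_j\le n^{1/r}$ and $N_j\le N_0n^{1/r}$ for $j\le r$.

We construct matrices $W_j$ with three properties:

- $W_j$ is a sum of at most $N_j$ terms.
- Each variable occurs in at most $\mu_j$ terms.
- The row and column of each term agree in their first $j$ digits.

Group the terms of $W_j$ by their row and by digit $j+1$ of their column. Cut each group into buckets of $g_j$ terms, allowing one smaller bucket. The number of buckets is at most $N_j/g_j+bv\le2N_j/g_j$. The terms in a bucket $\beta$ add up to a matrix with a single row $z_\beta^T$, in position $u(\beta)$. Let
$$W_{j+1}=\sum_\beta z_\beta z_\beta^T,$$
with one term for each ordered pair of terms in a bucket. All three properties pass to $W_{j+1}$.

Let $Q_j$ count the terms of $W_j$ whose monomial is 1. A pair yields such a term only if its two monomials are equal. A nonconstant monomial occurs at most $\mu_j$ times, so $Q_{j+1}\le g_jQ_j+\mu_jN_j$. Since $Q_0=0$, we get $Q_r\le rN_r/h$.

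The matrix $W_r$ is diagonal and positive semidefinite, and its trace is the sum of its monomials. Fix the signs one at a time. Choose each so that the monomials in which it is the last variable have a nonpositive sum. Then $\operatorname{tr}W_r\le Q_r$.

We now work backward from $\Lambda_r=W_r$ and $\lambda_r=r/h$. Suppose that $|W_{j+1}[f]|\le\Lambda_{j+1}[f]$ and $\operatorname{tr}\Lambda_{j+1}\le\lambda_{j+1}N_{j+1}$. For any $a>0$,
$$|W_j[f]|=\Big|\sum_\beta f_{u(\beta)}\,z_\beta^Tf\Big|\le\frac a2\sum_\beta f_{u(\beta)}^2+\frac1{2a}\Lambda_{j+1}[f].$$
The right side defines a diagonal matrix $\Lambda_j$. With $a=g_j\sqrt{\lambda_{j+1}/2}$, its trace is at most $\lambda_jN_j$, where $\lambda_j=\sqrt{2\lambda_{j+1}}$. Hence $\lambda_0\le2(r/h)^{2^{-r}}=O(n^{-2\alpha})$. The work is dominated by sorting the terms. □

The terms of $W_r$ are closed walks of length $2^r$. There are only $O(en^{1/r})$ of them, yet balancing their signs controls the whole quadratic form.

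### 3.2. Sparsification by Repeated Signing.

THEOREM 3.2. *Let $L$ be the Laplacian of a graph with $v\le n^2$ vertices, $z$ edges, and weights in $[n^{-q},n^q]$, where $q$ is fixed. In $O((z+v)n^\delta)$ operations we can find a reweighted subgraph with at most $vn^\delta/3$ edges whose Laplacian $L'$ satisfies*
$$(1-n^{-\alpha})L\preceq L'\preceq(1+n^{-\alpha})L .$$

*Proof.* First suppose that the graph has $e\ge2vn^{3/r}$ edges, all of weight 1. Apply (F1), and apply Lemma 3.1 to the $e'\ge e/2$ edges inside the parts. Degrees $d_u$ and volumes will refer to these edges.

Choose $\epsilon=\Theta(n^{-2\alpha})$ with $\operatorname{tr}\Lambda\le\epsilon e'/4$. Let $V_0$ be the set of non-isolated vertices with $\Lambda_{uu}\le\epsilon d_u$. Its complement has volume at most $e'/4$. On $V_0$ the matrix with entries $W_{uv}/\sqrt{d_ud_v}$ has norm at most $\epsilon$. So for $S\subseteq V_0$,
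$$\sum_{u\in V_0}(W\mathbf 1_S)_u^2/d_u\le\epsilon^2\operatorname{vol}(S).$$

For $i\ge0$, let $V_{i+1}$ consist of the vertices $u\in V_0\setminus(V_1\cup\dots\cup V_i)$ with $|(W\mathbf 1_{V_i})_u|>4\epsilon d_u$. Then $\operatorname{vol}(V_{i+1})\le\operatorname{vol}(V_i)/16$, so only $O(\log n)$ of these sets are nonempty. Let $V_*=V_0\setminus\bigcup_{i\ge1}V_i$. The volume outside $V_*$ is at most $e'/4+2e'/15<e'/2$, so at least $e'/2$ signed edges lie inside $V_*$. Moreover, $|(W\mathbf 1_{V_*})_u|=O(\epsilon\log n)d_u$ for $u\in V_*$.

Let $E[f]=\sum W_{uv}(f_u-f_v)^2$, summed over the signed edges inside $V_*$. We have bounded both its diagonal and its off-diagonal part, so $|E[f]|\le O(\epsilon\log n)\sum_ud_uf_u^2$. Adding a constant to $f$ on any part leaves $E[f]$ unchanged. Therefore (F1) gives $|E[f]|\le n^{-2\alpha+o(1)}L[f]$.

Both $L+E$ and $L-E$ arise by deleting some edges and doubling others. One of them deletes at least $e/8$ edges, and we take that one.

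For general weights, keep the leading $\lceil\log_2n\rceil$ bits of each weight, and split the edge into parallel edges whose weights are powers of two. There are $O(\log n)$ weight classes. In each round, merge parallel edges of equal weight, and then apply the step above to every class with at least $2vn^{3/r}$ edges.

A round has relative error $n^{-2\alpha+o(1)}$. It deletes at least $1/16$ of the edges as long as the large classes hold half of them. After $O(\log n)$ rounds, $O(vn^{3/r}\log n)$ edges remain and the total error is less than $n^{-\alpha}$. □

### 3.3. Products and Powers of Kernels.

A *kernel* is a symmetric positive semidefinite matrix with nonnegative entries and row sums at most 1. Its eigenvalues lie in $[0,1]$. A kernel of order $v$ is *sparse* if it has at most $vn^\delta$ nonzeros.

LEMMA 3.3. *Let $Y$ be a nonnegative matrix with $z$ nonzeros, at most $n^2$ rows, and $v\le n^2$ columns. Suppose that $Y^TY$ has row sums at most 1 and norm at most $1-n^{-O(1)}$. In $(z+v)n^{O(\delta)}$ operations we can find a sparse kernel $M$ with*
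$$(1-K^{-3})(I-Y^TY)\preceq I-M\preceq I-Y^TY .$$

*Proof.* The matrix $I-Y^TY$ is a nonnegative diagonal matrix plus one Laplacian for each row $x$ of $Y$, with weights $Y_{xi}Y_{xj}$. Apply (F3) to each Laplacian with $\epsilon=n^{-\alpha}$ and add the results. Drop the edges lighter than $n^{-q}$, for a large constant $q$, and apply Theorem 3.2.

Since $I-Y^TY\succeq n^{-O(1)}I$, the total relative error is $O(n^{-\alpha})=o(K^{-3})$. Multiply the resulting M-matrix by $1-K^{-3}/2$ and call it $I-M$. Then $M\succeq Y^TY\succeq0$, so $M$ is a kernel. □

LEMMA 3.4 (Powering Lemma). *Let $M$ be a kernel of order $v\le n^2$ with $z$ nonzeros, and let $2\le t=2^k\le n^{O(1)}$. In $(z+v)n^{O(\delta)}$ operations we can find a sparse kernel $Y$ with $\|Y-M^t\|\le K^{-2}$.*

*Proof.* Let $M_0=(1-K^{-3}/t)M$, and obtain $M_{j+1}$ by applying Lemma 3.3 to $M_j$. The norms stay below $1-K^{-3}/(2t)$, so the lemma applies at every step.

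Write $P\approx_\epsilon Q$ for $e^{-\epsilon}Q\preceq P\preceq e^\epsilon Q$. Suppose that $P$ and $Q$ are positive semidefinite with norms less than 1, and that $I-P\approx_\epsilon I-Q$. Then $P-Q\preceq(e^\epsilon-1)(I+Q)$, and symmetrically, so $I+P\approx_\epsilon I+Q$. The identity
$$2(I-P^2)^{-1}=(I-P)^{-1}+(I+P)^{-1}$$
now gives $I-P^2\approx_\epsilon I-Q^2$.

By induction, $I-M_k\approx_{2kK^{-3}}I-M_0^t$. Since $\|M_0^t-M^t\|\le K^{-3}$ and $k=O(\log n)$, we can take $Y=M_k$. □

## 4. The Cluster Lemma: Small Clusters or Small Rank.

This section replaces the random starting vector of the power method by a recursion.

LEMMA 4.1 (Cluster Lemma). *For every $0<\zeta\le\gamma$ there is a $\xi$ with $0<\xi\le\zeta$ for which the following holds. Given a sparse kernel $M$ of order $N\le n^2$, in $Nn^{O(\delta)}$ operations we can find one of the following.*

(a) *A nonnegative matrix $F$ with $N$ rows, at most $2K+1$ columns, row sums at most 1, and column sums at most $N/K$, such that $\operatorname{tr}(F^TMF)\ge n^{-\zeta}N$.*

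(b) *A set $X$ of at most $n^{-\xi}N$ indices and a subspace $U$ of dimension at most $K^6$, such that $\|Mg\|\le n^{-\xi}\|g\|$ whenever $g\perp U$ and $g$ vanishes on $X$.*

*Proof.* We use induction on $i$ to prove the lemma for all $\zeta$ and all $N\le K^5(K/3)^i$, with $\dim U\le K^5n^{i\gamma^2/3}$. Some $i\le3/\gamma$ covers all $N\le n^2$. When $N\le K^5$, return (b) with $X$ empty and $U$ the whole space.

Otherwise let $\rho=n^{-\zeta/3}$. Fix a constant $t\ge2$, a power of two, with $K^{-4/t}\ge\rho$.

*Step 1: removing very small clusters.* To *delete* an index is to zero its row and column. We denote the current matrix by $M_0$; it is always a kernel. First delete the indices whose rows have more than $n^\delta/\rho$ nonzeros. There are at most $\rho N$ of them.

Next test each remaining index $y$. Let $p_0$ be the coordinate vector of $y$, and obtain $p_{j+1}$ from $M_0p_j$ by zeroing the entries below $K^{-3}$. Each $p_j$ has at most $K^3$ nonzeros, and $0\le M_0^tp_0-p_t\le tK^{-3}$ entrywise. The index *passes* if all entries of $p_t$ are at most $K^{-2}$.

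If $y$ fails, then $\|p_{j+1}\|\ge K^{-2/t}\|p_j\|$ for some $j$, and so
$$M_0[p_j]\ge\|M_0p_j\|^2\ge\rho\|p_j\|^2 .$$
Split $p_j$ into $\ell=O(\log n)$ vectors with disjoint supports, each with nonzero entries within a factor 2 of one another. By semidefiniteness, $M_0[p_j]$ is at most $\ell$ times the sum of their quadratic forms. Hence one of the supports $S$ satisfies
$$M_0[\mathbf 1_S]\ge\rho|S|/(4\ell),\qquad 1\le|S|\le K^3 .$$
Record $S$ and delete it. Repeat the test until $y$ passes or is deleted. There are at most $2N$ tests in all.

Suppose that the recorded sets contain at least $\rho N$ indices. Pack them into at most $2K+1$ groups of size at most $N/K$, and let the columns of $F$ indicate the groups. Then $\operatorname{tr}(F^TMF)\ge\rho^2N/(4\ell)\ge\rho^3N$, which is (a).

Otherwise the set $X_0$ of deleted indices has size at most $2\rho N$. Deletions only decrease the entries of $M_0^t$, so all of these entries are now at most $2K^{-2}$.

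*Step 2: forming the subproblems.* By Lemma 3.4, find a sparse kernel $Y$ with $\|Y-M_0^t\|\le K^{-2}$. Its entries are at most $a=3K^{-2}$. We color the columns with $K$ colors so that each row has sum at most $2/K$ in each color, and each color has at most $2N/K$ columns.

To do so, temporarily add a row with entries $1/N$ and consider
$$\Phi=\sum_{x,j}\ \prod_{y\text{ of color }j}(1+Y_{xy}/a).$$
Its mean over all colorings is at most $(N+1)Ke^{1/(aK)}$. Coloring one column at a time without increasing the conditional mean [15] achieves this bound. Since $1+u\ge2^u$ on $[0,1]$, every row sum within a color is then at most $1/(K\ln2)+a\log_2((N+1)K)\le2/K$.

Let $Y_j$ consist of the columns of color $j$, padded with zero columns to width $N'=\lceil2N/K\rceil\le3N/K$. The matrix $Y_j^TY_j$ has row sums and norm at most $2/K$. Lemma 3.3 gives sparse kernels $M_j$ with
$$0\preceq M_j-\tfrac K4Y_j^TY_j\preceq K^{-3}I,\qquad j=1,\dots,K.\tag{4.1}$$
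Apply the inductive hypothesis to each $M_j$, with $\zeta/3$ in place of $\zeta$.

*Step 3: lifting clusters.* Suppose that some $M_j$ returns a matrix $F_j$. Let $G$ equal $\frac K4F_j$ in the rows of color $j$ and zero elsewhere, ignoring the padding. Set $F=YG$. Its row sums are at most $1/2$ and its column sums are at most $N'/4\le N/K$. By (4.1),
$$\operatorname{tr}(G^TY^2G)\ge\tfrac K4(\rho-K^{-3})N'\ge\rho N/4 .$$
The entries of $F$ are at most 1, so
$$\operatorname{tr}(G^TYG)=\operatorname{tr}(G^TF)\le KN'/4\le N .$$
Because $Y$ is positive semidefinite, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(F^TYF)=\operatorname{tr}(G^TY^3G)\ge\frac{\operatorname{tr}(G^TY^2G)^2}{\operatorname{tr}(G^TYG)}\ge\frac{\rho^2N}{16}.$$
Now $Y\preceq M_0+K^{-2}I$, while $M_0\le M$ entrywise and $F\ge0$. Hence $\operatorname{tr}(F^TMF)\ge(\rho^2/16-K^{-2})N\ge\rho^3N$, which is (a).

*Step 4: merging subspaces.* Suppose instead that every $M_j$ returns a pair $(X_j,U_j)$, with exponent $\xi'$ and $\dim U_j\le d$. Decreasing $\xi'$ only weakens (b), so we may assume that $\xi'\le\min(\zeta,\gamma^2)/3$. Let $\epsilon=n^{-\xi'}$.

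Decompose $\mathbb R^{N'}$ into three orthogonal subspaces. The first consists of the vectors supported on $X_j$. The second is obtained from $U_j$ by zeroing the coordinates in $X_j$, and has projector $\Pi_j$. The third consists of the vectors that vanish on $X_j$ and are orthogonal to $U_j$. On the third, $Y_j$ has squared norm at most $4\epsilon/K$, by (4.1). Summing $Y_jY_j^T$ over $j$ gives
$$Y^2\preceq Y'Y'^T+\Gamma+4\epsilon I,\qquad\Gamma=\sum_jY_j\Pi_jY_j^T,\tag{4.2}$$
where $Y'$ consists of the at most $3\epsilon N$ columns of $Y$ indexed by the sets $X_j$.

Let $X'$ be the set of rows of $Y'$ whose sum exceeds $\sqrt\epsilon$. It has at most $3\sqrt\epsilon N$ elements. The remaining rows form a matrix of squared norm at most $\sqrt\epsilon$, since its column sums are at most 1.

The matrix $\Gamma$ has a factor with at most $Kd$ columns, but its trace is at most $2d$. Start with $U=0$, and repeatedly apply (F4) to the compression of $\Gamma$ to $U^\perp$. Add the resulting unit vector to $U$ if its Rayleigh quotient exceeds $2\epsilon$, and stop otherwise. The added vectors are orthonormal, so $\dim U\le d/\epsilon\le dn^{\gamma^2/3}$. When we stop, $\Gamma[g]\le4\epsilon\|g\|^2$ on $U^\perp$.

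Let $X=X_0\cup X'$, so that $|X|\le5\sqrt\epsilon N$. Let $g\perp U$ be a unit vector that vanishes on $X$. By (4.2), $\|Yg\|^2\le\sqrt\epsilon+8\epsilon$, and therefore $\|M_0^tg\|\le2\epsilon^{1/4}$. Jensen's inequality yields
$$\|Mg\|^2\le M[g]=M_0[g]\le\big(M_0^t[g]\big)^{1/t}\le(2\epsilon^{1/4})^{1/t}.$$
This is (b) with $\xi=\xi'/(9t)$.

Apart from the recursive calls, the four steps cost $Nn^{O(\delta)}$ operations. The orders of the subproblems add up to at most $3N$, and the depth of the recursion is constant. □

In case (a), the columns of $F$ are fractional clusters that retain a noticeable share of the walk. Step 3 shows that clusters found in one subproblem, which sees only about a $1/K$ fraction of the indices, give clusters in the whole problem with no loss depending on $K$.

## 5. The Localization Lemma: Reducing the Cost of Cutoffs.

From here through Theorem 6.1, the input is a nonsingular SDD matrix, scaled so that its weights lie in $[1,n^c]$. Its eigenvalues then lie in $[n^{-3},n^{c+2}]$, as do those of its principal submatrices. For the lower bound, note that in Gremban's cover each $x$ is connected either to $x'$ or to a vertex with positive row sum. The Cauchy–Schwarz inequality along such a path gives $f_x^2\le4nB[f]$.

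Let $\zeta=\gamma\delta/20$, take $\xi$ from Lemma 4.1, and set $\theta=n^{-\zeta}$ and $\eta=n^{-\xi}$.

LEMMA 5.1 (Localization Lemma). *Let $B$ be a principal submatrix of the input, of order $v$ and with $z$ nonzeros. Let $\pi\ge0$ satisfy $n^{-3}\le|\pi|\le n^{O(1)}$. In $zn^{O(\delta)}$ operations we can find one of the following.*

(i) *A partition of unity $\phi_0,\dots,\phi_k$ with*
$$|\pi_\phi+\phi_0^2\pi|\le(1-\theta^3)|\pi| .$$
*Each of $\phi_1,\dots,\phi_k$ has at most $v/\sqrt K$ nonzeros, and each vertex lies in at most $\theta^{-3}$ of their supports.*

(ii) *A matrix $R$ with at most $K^6$ columns and a vector $\pi'\ge0$ with $|\pi'|\le\eta^{1/3}|\pi|$, such that*
$$\pi[f]\le(2000/\xi)B[f]+\pi'[f]\quad\text{whenever }R^Tf=0 .$$

*Proof.* Assume first that $B$ is an M-matrix. Let $\omega=\theta^3|\pi|/v$. Attach $\lfloor\pi_x/\omega\rfloor$ new leaves to each vertex $x$, by edges of weight $\omega$. Let $\omega L$ be the resulting M-matrix and $N$ its order. Then
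$$v\le\theta^3N\le2v,\qquad|\pi|\le\omega N\le2|\pi| .$$

Let $\Delta=1+2\operatorname{tr}L$, and choose a power of two $t$ such that $T=t/\Delta$ lies between $100\ln n$ and $200\ln n$. The kernel $P=(I-L/\Delta)^t$ satisfies
$$e^{-2TL}\preceq P\preceq e^{-TL}.$$
Approximate $P$ by Lemma 3.4 and apply Lemma 4.1 to the approximation.

*Suppose that the outcome is (b).* Extend $f$ to a vector $g$ by copying each value to the attached leaves. Then $\pi[f]\le\omega\|g\|^2$ and $B[f]=\omega L[g]$. Let $R^Tf=0$ express the condition $g-\mathbf 1_Xg\perp U$. Under this condition,
$$\|Pg\|\le2\eta\|g\|+\|\mathbf 1_Xg\| .$$
For $g\ne0$, Jensen's inequality gives $\|Pg\|\ge\exp(-2TL[g]/\|g\|^2)\|g\|$. So if $\|\mathbf 1_Xg\|\le\eta^{1/4}\|g\|$, then $L[g]\ge(\xi/2000)\|g\|^2$. In either case,
$$\|g\|^2\le(2000/\xi)L[g]+\eta^{-1/2}\|\mathbf 1_Xg\|^2 .$$
Multiplying by $\omega$ gives (ii), with $|\pi'|=\omega\eta^{-1/2}|X|\le2\eta^{1/2}|\pi|$.

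*Suppose that the outcome is (a).* We smooth the clusters and then truncate them. We have $\|F\|_F^2\le N$ and $\operatorname{tr}(F^TPF)\ge(\theta-K^{-2})N$. On the eigenvectors of $L$ with eigenvalue above $1/100$, the matrix $P$ is at most $1/n$. Hence the projection of $F$ onto the other eigenvectors has squared norm at least $\theta N/2$.

Let $G_i=(I+100L)^{-i}F$, so that $\|G_i\|_F^2\ge4^{-i}\theta N/2$. Take the first $i\ge1$ with $\|G_i\|_F\ge\|G_{i-1}\|_F/4$. Until then the squared norms decrease by factors of at least 16, so $4^{i-1}\le2/\theta$. Therefore $\|G_i\|_F^2\ge\theta^2N/16$, and
$$100\operatorname{tr}(G_i^TLG_i)=\operatorname{tr}(G_i^TG_{i-1})-\|G_i\|_F^2\le3\|G_i\|_F^2 .$$
Since $(I+100L)^{-1}$ is a kernel, $G_i$ is nonnegative and obeys the same row-sum and column-sum bounds as $F$.

Compute the first $O(\log n)$ iterates by (F2), to a sufficiently small inverse-polynomial error. Restore nonnegativity and the sum bounds by clipping and rescaling. One of the results is a matrix $G$ with
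$$s=\|G\|_F^2\ge\theta^2N/20,\qquad\operatorname{tr}(G^TLG)\le s/25 .$$

Let $h=s/(4N)$ and $H=\max(G-h,0)$, entrywise. Then $\|H\|_F^2\ge s-2hN=s/2$ and $\operatorname{tr}(H^TLH)\le s/25$. Each row of $H$ has at most $1/h=O(\theta^{-2})$ nonzeros. Each column has at most $N/(Kh)=O(v\theta^{-5}/K)=o(v/\sqrt K)$.

Let $\phi_1,\dots,\phi_k$ be the columns of $H/\sqrt2$, restricted to the original vertices, and let $\phi_0=(1-\sum_{a\ge1}\phi_a^2)^{1/2}$. The map $u\mapsto\sqrt{1-\|u\|^2}$ is 1-Lipschitz for $\|u\|^2\le1/2$. Thus
$$|\pi_\phi|\le\omega\operatorname{tr}(H^TLH)\le\omega s/25 .$$
For a leaf $y$ attached to $x$, the rows of $H$ satisfy $\|H_x\|^2\ge\frac12\|H_y\|^2-\|H_x-H_y\|^2$. Summing over the leaves gives
$$|\pi|-|\phi_0^2\pi|=\tfrac12\sum_x\pi_x\|H_x\|^2\ge\frac\omega2\Big(\frac{s/2-v}2-\frac s{25}\Big).$$
The net decrease is at least $\omega(s/16-v)\ge\omega N(\theta^2/320-\theta^3)\ge\theta^3|\pi|$. This is (i).

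*Positive off-diagonals.* For general $B$, apply the argument to Gremban's cover, placing $\pi_x$ on both $x$ and $x'$. The argument did not require nonsingularity. In case (ii), restrict to vectors $(f,-f)$ and divide by two.

In case (i), replace each $\phi_a$ by $\big((\phi_a(x)^2+\phi_a(x')^2)/2\big)^{1/2}$. By the triangle inequality, its squared difference across an edge is at most the mean of the squared differences across the two lifted edges. So the cost bound is preserved. The bounds on the supports change by at most a factor of two, which the estimates above allow. □

## 6. Test Spaces and Support Bounds.

THEOREM 6.1. *For all $\delta,c>0$ there are a constant $C$ and a deterministic algorithm with the following property. Let $B$ be a nonsingular SDD matrix of order $n$ with $m$ nonzeros, whose weights differ by at most a factor $n^c$. In $O(mn^\delta)$ operations the algorithm finds matrices $Z_1,Z_2,\dots$, each with $n$ rows and $O(n^\delta)$ independent columns. Each row is nonzero in $O(n^\delta)$ of them. For every SDD matrix $A$,*
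$$\max_i\sigma(Z_i^TAZ_i,Z_i^TBZ_i)\le\sigma(A,B)\le C\max_i\sigma(Z_i^TAZ_i,Z_i^TBZ_i).$$

*Proof.* The first inequality holds for any test matrices. For bounded $n$ we take $Z_1=I$. Otherwise we use a recursion on principal submatrices, extending each test matrix by zero rows.

Let $A$ and $B$ now denote the current submatrices, of order $v$. The algorithm looks only at $B$. If $v\le K$, it outputs the identity matrix.

If $v>K$, we maintain a partition of unity $w$, a vector $\pi\ge0$, a matrix $R$, and a number $\mu\ge1$ such that
$$\sum_aB[w_af]\le\mu\big(B[f]+\pi[f]\big)\quad\text{whenever }R^Tf=0.\tag{6.1}$$
Initially the $w_a$ are the coordinate vectors, $\pi$ is the diagonal of $B$, the matrix $R$ is empty, and $\mu=1$. While $|\pi|>n^{-3}$, we apply Lemma 5.1.

In case (i), the new partition consists of $\phi_1,\dots,\phi_k$ and the vectors $\phi_0w_a$. Replace $R$ by $\operatorname{diag}(\phi_0)R$. If $f$ satisfies the new constraints, then $\phi_0f$ satisfies the old ones. By (6.1) and the Cutoff Lemma,
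$$\begin{aligned}\sum_{b\ge1}B[\phi_bf]+\sum_aB[w_a\phi_0f]&\le\mu\Big(\sum_{b\ge0}B[\phi_bf]+\pi[\phi_0f]\Big)\\&\le\mu\big(B[f]+(\pi_\phi+\phi_0^2\pi)[f]\big).\end{aligned}$$
So we may replace $\pi$ by $\pi_\phi+\phi_0^2\pi$ *without changing $\mu$*.

In case (ii), append the new constraints to $R$, replace $\pi$ by $\pi'$, and multiply $\mu$ by $1+2000/\xi$. This also preserves (6.1).

The value $|\pi|$ starts at no more than $n^{c+3}$. Hence case (i) occurs $O(\theta^{-3}\log n)$ times, and case (ii) occurs only a constant number of times. At the end, $\mu=O(1)$, the matrix $R$ has $O(K^6)$ columns, and $\pi[f]\le B[f]$. The supports $S_a$ of the $w_a$ have size at most $v/\sqrt K$, and they cover each vertex at most $\theta^{-7}$ times.

Let $\sigma'$ be the largest support of a pair of principal submatrices on one of the sets $S_a$. The lower bound in the Cutoff Lemma, applied to $A$, gives
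$$A[f]\le2\sum_aA[w_af]\le2\sigma'\sum_aB[w_af]\le4\mu\sigma'B[f]\quad\text{whenever }R^Tf=0.\tag{6.2}$$

Replace $R$ by an orthonormal basis of its range, and use (F2) to compute an approximation $Z$ of $B^{-1}R$. Write $\|f\|_B^2=B[f]$. Since $B$ has polynomially bounded condition number, we can ensure that
$$\|(Z-B^{-1}R)y\|_B\le\tfrac12\|B^{-1}Ry\|_B\quad\text{for all }y.$$
Output $Z$, and recurse on every $S_a$. Let $\sigma_Z=\sigma(Z^TAZ,Z^TBZ)$. If $R$ is empty, omit $Z$ and take $\sigma_Z=0$.

Choose $f$ with $B[f]=1$ and $A[f]=\sigma=\sigma(A,B)$. It has a $B$-orthogonal decomposition $f=f_0+B^{-1}Ry$ with $R^Tf_0=0$. Thus $f=f_0+Zy+f_1$, where the three terms have $B$-norms at most $1$, $3/2$, and $1/2$. By (6.2) and the triangle inequality,
$$\sqrt\sigma\le\sqrt{4\mu\sigma'}+\tfrac32\sqrt{\sigma_Z}+\tfrac12\sqrt\sigma .$$
Therefore $\sigma=O(\max(\sigma',\sigma_Z))$. The recursion has depth at most $2/\gamma$, so the total loss is a constant.

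Over the whole recursion, each vertex belongs to $O(\theta^{-14/\gamma})=O(n^\delta)$ subproblems, and so does each nonzero of $B$. The total work is $mn^{O(\delta)}$. Running the construction with $\delta$ divided by an absolute constant gives the stated bounds. □

THEOREM 6.2. *For all $\delta,c>0$ there are a constant $C$ and a deterministic algorithm with the following property. Let $A$ and $B\ne0$ be SDD matrices of order $n$ with at most $m\ge n$ nonzeros, where the weights of $B$ differ by at most a factor $n^c$. In $O(mn^\delta)$ operations the algorithm either reports correctly that $\sigma(A,B)=\infty$ or finds a vector $f$ with*
$$\frac{A[f]}{B[f]}\le\sigma(A,B)\le C\,\frac{A[f]}{B[f]} .$$

*Proof.* By (2.1), each connected component of $B$ contributes at most one independent null vector. It has entries $\pm1$ on the component and can be found by graph search. If $A[u]>0$ for one of these vectors $u$, the support is infinite.

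Otherwise both quadratic forms are unchanged by adding such vectors. We may therefore fix one coordinate to zero in each singular component. This leaves principal submatrices with the same support. The new $B$ is nonsingular, and its weights differ by at most a factor $n^{c+1}$.

Apply the construction of Theorem 6.1, keeping the same parameter $n$, and form all the pairs $(Z_i^TAZ_i,Z_i^TBZ_i)$. Each nonzero contributes to $O(n^\delta)$ pairs, so this takes $mn^{O(\delta)}$ operations. There are $O(n^{1+\delta})$ pairs, each of order $O(n^\delta)$. Treat each by a Cholesky factorization and (F4), and return the best vector found. Finally, rescale $\delta$. □

COROLLARY 6.3. *Fix $\delta,c>0$. The following quantities can be estimated deterministically, within a constant factor, in $O(mn^\delta)$ operations, where $m\ge n$ bounds the number of nonzeros.*

1. *The condition number $\sigma(A,B)\sigma(B,A)$ of two nonzero SDD matrices with the same null space, each with weight ratio at most $n^c$.*
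2. *The second eigenvalue $\lambda_2$ of the normalized Laplacian of a connected graph with weight ratio at most $n^c$.*

*Proof.* For the first claim, apply Theorem 6.2 twice. For the second, let $B$ be the Laplacian and let $d_x$ be the weighted degrees. Let $A$ be the Laplacian with weights $d_xd_y/\sum_ud_u$. Then $\sigma(A,B)=1/\lambda_2$. Replace $A$ by a sparse approximation from (F3), with $\epsilon=1/2$, and apply Theorem 6.2. □

## 7. Conclusions.

Support-graph theory was developed to supply rigorous bounds for particular preconditioners. We have shown that for diagonally dominant matrices with polynomially bounded weights, such bounds can be produced mechanically. They are within a constant factor of the truth, they cost $O(mn^\delta)$ operations for any fixed $\delta>0$, and they carry no probability of error. Most of the work depends on one matrix only, and can be reused for any number of comparisons.

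Three questions remain open. We do not know whether a factor $1+\epsilon$ can be achieved deterministically in subquadratic time on sparse inputs. We do not know whether one constant factor can be achieved in time $m^{1+o(1)}$. Finally, the Cutoff Lemma relies on diagonal dominance, so our results do not cover preconditioners that lack it, such as the modified incomplete factorizations analyzed in [2].
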